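\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\GI}{\mathrm{GI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\dch}{d_{\rm ch}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\lf}{lf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Compressed Single-Tone Frequency Estimation With Two Outputs:\\
The Sharp Price of Global Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

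\begin{document}
\maketitle

\begin{abstract}
When \(L\) samples of a tone with unknown complex gain are compressed to two outputs, the sketch
with the largest worst-frequency Fisher information cannot identify the frequency. Rasooli proved
that requiring identification has a positive price. His bounds place it between order \(L^{-3}\)
and order \(L^{-1}\), the latter being all the information that two outputs can carry. We prove
that the price is asymptotic to \(24\log^2L/(\pi^2L^2)\). In particular, two outputs can identify
every frequency while retaining a fraction of the unconstrained optimum that tends to one. An
explicit sketch, whose projective response is a double spiral, attains the constant. The converse
covers all complex row spaces: a nearly optimal injective response must fold back along itself at
least twice, and analyticity charges a squared logarithm for each fold. We also determine the
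optimal information at every odd rank of at least three to within \(O(L^{-2})\), which shows that
the squared logarithm occurs at rank two alone.
\end{abstract}

\begin{IEEEkeywords}
Frequency estimation, linear sketching, Fisher information, global identifiability, experiment
design, Dirichlet integral.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{sketch} for frequency estimation has two tasks. Its response should move quickly
with frequency, and it should never return to a value already taken. With two outputs and an
unknown gain, the response is a closed curve on a sphere, where these tasks conflict. The most
informative sketch keeps the first and last samples and runs \(L-1\) times around one great circle.
An identifying sketch must trace a simple curve. This paper computes the leading term of the
information lost in passing from the first to the second.

The problem was posed by Rasooli \cite{Rasooli}. He found the optimal information at every even
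rank, proved that identification is free at the level of suprema from three outputs on, and bounded
the two-output price \(\Pi_{L,2}\) from below by a winding argument. Together with his
adjacent-sample design, that bound gives
\begin{equation}
(12+o(1))L^{-3}\le\Pi_{L,2}\le(6+o(1))L^{-1}.
\label{eq:old}
\end{equation}
The unconstrained optimum is itself asymptotic to \(6/L\), so \eqref{eq:old} does not decide
whether identification costs almost nothing or almost everything. The constrained two-output
optimum and the remaining odd ranks are listed as open in \cite{Rasooli}, and we know of no later
improvement.

Information after random compression is analyzed in \cite{Pakrooh}, and combining networks are
designed from correlation and Cram\'er--Rao criteria in \cite{Ibrahim}. Two outputs per source are
lossless when the combiner is tuned to the source \cite{Zhang}; here one sketch must serve all
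frequencies.

We make three contributions.
\begin{enumerate}
\item We construct identifying two-output sketches whose relative information loss is at most
\((4/\pi^2)L^{-1}\log^2L+O(L^{-1}\log L)\).
\item We prove that no identifying two-output sketch has a smaller leading constant. Both sides of
\eqref{eq:old} are thereby replaced by \(\Pi_{L,2}\sim24\log^2L/(\pi^2L^2)\).
\item We determine all odd-rank values from rank three on, uniformly to within \(O(L^{-2})\).
\end{enumerate}
Table~\ref{tab:prior} records the ideas that we borrow.

\begin{table}[t]
\caption{Closest earlier work and its role in this paper}
\label{tab:prior}
\centering\footnotesize
\begin{tabular}{@{}p{0.21\textwidth}p{0.37\textwidth}p{0.36\textwidth}@{}}
\toprule
Line of work & Known result or idea & Step taken here\\
\midrule
Identification price \cite{Rasooli}
& Objective, trace ceiling, even-rank optima, and a price floor of order \(L^{-3}\).
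& True order and leading constant of the price; odd ranks.\\[2pt]
Folded signal curves \cite{Shannon,Hekland}
& Long folded curves, including double spirals, trade local accuracy against gross errors.
& A double spiral of prescribed degree that is nearly optimal at every frequency.\\[2pt]
Rational curves and meanders \cite{WT,BF,LZ}
& The great-circle intersection count behind the Dolzhenko--Spijker lemma; noncrossing matchings
induced by simple curves.
& Conversion of the matching into approximate reflection identities for an analytic envelope.\\[2pt]
Dirichlet integrals \cite{Carleson}
& Inner--outer splitting of the Dirichlet integral.
& A sharp energy bound for an arbitrary pattern of folds.\\
\bottomrule
\end{tabular}
\end{table}

\section{Experiment and Information Functional}
We use the model of \cite{Rasooli}. Put \(n=L-1\) and
\(a_L(\omega)=(1,e^{i\omega},\ldots,e^{in\omega})^{\mathsf T}\), \(\omega\in\T\). An unknown
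nonzero complex multiple of \(a_L(\omega)\) is corrupted by white circular Gaussian noise and then
multiplied by a matrix \(B\in\C^{m\times L}\) of rank \(m\). Let \(G=BB^*\), and let
\(P=B^*G^{-1}B\) be the row-space projector. For a curve \(h\) in \(\C^m\), set
\(J[h]=\inf_{\zeta\in\C}\|h'-\zeta h\|^2\). The worst-frequency fraction of efficient Fisher
information kept by the sketch is
\begin{equation}
F(P)=\frac1{S_L}\inf_{\omega\in\T}J[G^{-1/2}Ba_L](\omega),\qquad S_L=\frac{L(L^2-1)}{12}.
\end{equation}
Where \(h\ne0\),
\begin{equation}
J[h]=\|h'\|^2-\frac{|h^*h'|^2}{\|h\|^2},\qquad\text{and for }m=2,\quad
J[h]=\frac{|h_0h_1'-h_1h_0'|^2}{\|h\|^2}.
\label{eq:J}
\end{equation}
Multiplying \(h\) by \(e^{is\omega}\), \(s\in\R\), leaves \(J\) unchanged. Write \(\av\cdot\) for
the mean over a period. For \(h=e^{is\omega}Ba_L\),
\begin{equation}
G=\av{hh^*},\qquad S_LF(P)\ge\inf_\omega J[h]/\|G\|_{\rm op}.
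\label{eq:whiten}
\end{equation}

A design is globally identifying (GI) if \(Ba_L\) never vanishes and
\(\omega\mapsto[Ba_L(\omega)]\in\mathbb{CP}^{m-1}\) is injective. A GI design whose response is an
immersion is called regular-GI. Let \(\Gamma_{L,m}\) and \(\Gamma^\GI_{L,m}\) be the suprema of
\(F\) over all designs and over GI designs of rank \(m\). The price is
\(\Pi_{L,m}=\Gamma_{L,m}-\Gamma^\GI_{L,m}\). From \cite[Theorems 4 and 7]{Rasooli} we take
\begin{equation}
\Gamma_{L,m}=1-\frac{S_{L-m}}{S_L}\quad(m\text{ even}),\qquad
\Pi_{L,2}>0\quad(L\ge3),\qquad \Pi_{L,m}=0\quad(3\le m\le L).
\label{eq:known}
\end{equation}
In particular, \(S_L\Gamma_{L,2}=n^2/2\) and \(\Gamma_{L,2}=6/L+O(L^{-2})\).

We identify \(\mathbb{CP}^1\) with the unit sphere, with poles \([1:0]\) and \([0:1]\). The chordal
metric \(\dch\) is half the Euclidean distance, the map \(l\mapsto l^\perp\) is antipodal, and
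\(|x^*y|=\dch([x]^\perp,[y])\) for unit vectors \(x,y\). Logarithms are natural unless a base is
shown.

\section{Two Outputs: Sharp Global-Identification Price}
\subsection{Why the Logarithm Is Squared}
The following picture is for orientation only. Rescale frequency by \(x=n\omega/2\). A nearly
optimal response stays close to one great circle. A simple closed curve crosses a meridian in
alternating directions, so the response must retrace its path, with at least two folds. Its
direction of rotation is recorded by an envelope \(u(x)\in\C^2\), built from the first columns of
the sketch and analytic in the upper half-plane. At mirror points about a fold the values of \(u\)
are nearly orthogonal. Analyticity then forces \(\|u\|^2\) down to about \(1/t\) at height \(t\)
above the fold. This makes the phase of \(u\) advance at rate \((\log r)/(\pi r)\) at distance \(r\)
from the fold, and phase advance shortens the effective aperture. Integration up to \(r\asymp n\)
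produces \(\log^2n\). Squared logarithms are also familiar from the degree needed to approximate a
corner by rational functions \cite{Newman}.

\begin{theorem}[Sharp two-output price]\label{thm:main}
There are absolute constants \(C\) and \(L_0\) such that the following hold for \(L\ge L_0\).
\begin{enumerate}
\item[(i)] Some regular-GI design of rank two satisfies
\[
\frac{F(P)}{\Gamma_{L,2}}\ge1-\frac{4\log^2L+C\log L}{\pi^2L}.
\]
\item[(ii)] Every GI design of rank two satisfies
\[
\frac{F(P)}{\Gamma_{L,2}}\le1-\frac{4\log^2L-C\log^{7/4}L}{\pi^2L}.
\]
\end{enumerate}
Consequently
\begin{equation}
\Pi_{L,2}=\frac{24}{\pi^2}\,\frac{\log^2L}{L^2}\Big(1+O\big((\log L)^{-1/4}\big)\Big).
\label{eq:main}
\end{equation}
\end{theorem}

\emph{Proof mechanism.}
Supplementary Lemmas~\ref{lem:carrier}--\ref{lem:spiral} prove (i). They start from a simple curve
of degree two and twist it about the polar axis by an even function of frequency, an operation that
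preserves injectivity. Supplementary Lemmas~\ref{lem:local}--\ref{lem:block} prove (ii). A Jordan
domain of the response pairs its meridian crossings, and paired crossings carry nearly orthogonal
envelopes. A harmonic minorant gives the cost of one fold. An induction on the pairing shows that
additional folds cannot lower the leading constant.

\emph{Quantifiers and uniformity.}
Part (ii) assumes no symmetry, sparsity, or separation margin. Both parts hold for every large
\(L\), of either parity. By the positivity in \eqref{eq:known}, the ratio
\(L^2\Pi_{L,2}/\log^2L\) lies between two positive absolute constants for all \(L\ge3\).

\section{Odd-Rank Spectral Design}
At rank three, the even-rank formula and the trace ceiling of \cite{Rasooli} leave a gap between
\(6/L\) and \(9/L\) at leading order. The upper value is the correct one.

\begin{proposition}[Odd ranks]\label{prop:odd}
Let \(m\ge3\) be odd and \(r=L-m\ge3\). Then
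\begin{equation}
0\le1-\frac{S_r+r/4}{S_L}-\Gamma_{L,m}\le\frac{(2-\sqrt3)r+1}{S_L}.
\end{equation}
\end{proposition}

\begin{proof}
Take \(BB^*=I\) and \(h=e^{-in\omega/2}Ba_L\). Then
\(S_LF(P)\le\av{\|h'\|^2}=\sum_jP_{jj}(j-n/2)^2\). Since \(0\le P_{jj}\le1\) and
\(\sum_jP_{jj}=m\), this is at most the sum of the \(m\) largest values of \((j-n/2)^2\), namely
\[
K=S_L-S_{r+1}+r^2/4=S_L-S_r-r/4 .
\]
This is the trace ceiling. For the other inequality, keep the outer \((m-3)/2\) samples at each
end. With \(s=r/2\), add three rows whose centered responses are
\[
f=\cos\tfrac\pi{12}\,e^{i(s+1)\omega}-\sin\tfrac\pi{12}\,e^{-i(s-1)\omega},\qquad
\bar f,\qquad\sqrt2\cos s\omega .
\]
They describe a spherical trochoid of the classical tennis-ball type. The six frequencies are
distinct and unused by the other rows, so \(BB^*=I\). Since \(2|f|^2=2-\cos2s\omega\), we have
\(\|h\|^2=m\). The entries of \(h\) are real or occur in conjugate pairs, so \(h^*h'\) is real and
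therefore zero. The three new rows contribute
\[
2|f'|^2+2s^2\sin^2s\omega=2(s+1)^2+s^2-(2-\sqrt3)r-\cos2s\omega .
\]
Hence \(J[h]=K-(2-\sqrt3)r-\cos r\omega\).
\end{proof}

\begin{corollary}[All ranks above two]\label{cor:all}
Uniformly in \(3\le m\le L\),
\(\Gamma^\GI_{L,m}=1-S_{L-m}/S_L+O(L^{-2})\). In particular,
\(\Gamma^\GI_{L,3}=9/L+O(L^{-2})\).
\end{corollary}

This follows from \eqref{eq:known} and Proposition~\ref{prop:odd}, except when \(m\) is odd and
\(L-m\le2\). In that case \(1\ge\Gamma_{L,m}\ge\Gamma_{L,m-1}\ge1-2/S_L\) suffices.

\section{Discussion and Limits}
Theorem~\ref{thm:main} and Corollary~\ref{cor:all} give \(\Gamma^\GI_{L,m}\sim3m/L\) for every
fixed \(m\ge2\). The topological obstruction at rank two is thus invisible at leading order. It
appears in the next term, where rank two is the only rank above one that departs from
\(1-S_{L-m}/S_L\) by more than \(O(L^{-2})\).

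Identification in the sense of \cite{Rasooli} is a qualitative property. Neighboring turns of our
spiral are close together, so a high signal-to-noise ratio is needed to tell them apart. The price
under a prescribed separation margin is a different problem. We have not optimized \(L_0\), and we
do not determine the exact optimum at a fixed \(L\), its attainment, or the second term of
\eqref{eq:main}. Our designs have no dark frequencies, so the singular rates of \cite{Rasooli} play
no role.

\section{Conclusion}
Two fixed outputs can identify a tone on the whole frequency circle with asymptotically all of the
information available to two outputs. The relative loss is \((4/\pi^2+o(1))\log^2L/L\), and a double
spiral is optimal to this order.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\Roman{section}}
Section~\ref{sec:upper} proves Theorem~\ref{thm:main}(i), and its auxiliary symbols are local to
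it. Sections~\ref{sec:geometry} and~\ref{sec:energy} prove part (ii). Throughout, \(n\) is
sufficiently large.

\emph{Classical facts used.}
A nonzero nonnegative trigonometric polynomial equals \(|Q|^2\) on the circle for some polynomial
\(Q\) without zeros in the open disk (Fej\'er--Riesz \cite{Szego}). A superharmonic function on a
quadrant that is bounded below, and has nonnegative lower limits at all but finitely many boundary
points, is nonnegative. If \(\Psi\) is holomorphic near the closed upper half-plane, \(|\Psi|\le1\)
on that half-plane, and \(|\Psi|\le e^{-H}\) on a boundary set of harmonic measure \(\varpi\) at
\(z\), then \(|\Psi(z)|\le e^{-H\varpi}\). These are the extended minimum principle and the
two-constants theorem \cite{Ransford}. Finally, the endpoints of disjoint crosscuts of a Jordan
domain do not interlace on its boundary.

\section{The Double-Spiral Design}\label{sec:upper}
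Let \(N=\lfloor n/2\rfloor-1\) and \(\delta=\lambda/N\le1\), where the large absolute constant
\(\lambda\) is fixed in Lemma~\ref{lem:spiral}. Until then, constants are independent of \(\lambda\)
unless it appears as a subscript. Define the following functions of \(\omega\):
\begin{equation}
d=\sqrt{\sin^2\omega+\delta^2},\qquad k=\frac d\delta,\qquad
\eta=\frac{\log k}{\pi\lambda k},\qquad A=\Big(1+\frac{\lambda^3}k\Big)(1+\eta).
\end{equation}
Note that \(k\ge1\), \(Nd=\lambda k\), and \(d\) is \(1\)-Lipschitz.

\begin{lemma}[Even carrier]\label{lem:carrier}
For large \(\lambda\) there is an even complex trigonometric polynomial \(Z\) of degree at most
\(N\) such that
\begin{gather}
|Z|\ge\frac{cA}{\lambda d},\qquad d^2|Z|^2=A^2\big(1+O(1/k)\big),\label{eq:Zmod}\\
|\im(Z'/Z)|=N\big(1-\eta+O(1/k)\big)\quad\text{where }k\ge2,\label{eq:Zphase}\\
\av{d^2Z^2}=O_\lambda(\av{1/k}).\label{eq:Zmean}
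\end{gather}
Here \(c>0\) is absolute.
\end{lemma}

\begin{proof}
Let \(\Hc\) be the periodic conjugation operator. Put
\[
\psi=\operatorname{arsinh}\frac{\sin\omega}\delta,\qquad R=\frac A{d\sqrt{2k}},\qquad
U=\exp\big((1+i\Hc)(\log R+\psi/2)\big).
\]
The function \(U\) is smooth and has only nonnegative frequencies. Also \(\cosh\psi=k\) and
\(k\le e^{|\psi|}\le2k\), so \(|U|\le A/d\).

\emph{Derivative bounds.}
For \(1\le j\le5\), the \(j\)th derivatives of \(\log k\) and \(\psi\) are \(O(d^{-j})\); here we
use \(\psi'=\cos\omega/d\). As a function of \(\log k\), the quantity \(\log R\) has derivatives of
orders one to five bounded uniformly in \(\lambda\). Hence \((\log R)^{(j)}=O(d^{-j})\) as well.

Fix \(\omega\) and write \(d=d(\omega)\). Suppose that a periodic function \(\varphi\) satisfies
\(|\varphi^{(j)}(t)|\le Kd^{-j}\) for \(|t-\omega|\le d/2\) and \(0\le j\le5\), and that
\(|\varphi(t)|\le K(1+|\log(d(t)/d)|)\) for all \(t\). Then
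\begin{equation}
(\Hc\varphi)^{(j)}(\omega)=O(Kd^{-j}),\qquad1\le j\le4.
\label{eq:conj}
\end{equation}
To see this, split \(\varphi\) by a smooth cutoff at scale \(d\). The near part contributes
\(O(d\cdot Kd^{-j-1})\). The far part contributes at most a constant times
\(\int_{d/4\le|t-\omega|\le\pi}|\varphi(t)||t-\omega|^{-j-1}dt\). This integral is \(O(Kd^{-j})\),
because \(d(t)/d\le1+|t-\omega|/d\) and \(\int_\T\log_+(d/|\sin t|)\,dt=O(d)\).

Apply \eqref{eq:conj} to \(\log R-\log R(\omega)\) with \(K=O(1)\), and to \(\psi\) with
\(K=O(1+\log k)\). We obtain
\begin{equation}
(\Hc\log R)'=O(1/d),\qquad \frac{U^{(j)}}U=O\Big(\frac{(1+\log k)^j}{d^j}\Big)\quad(1\le j\le4).
\label{eq:Uder}
\end{equation}
If \(0<\omega<\pi\) and \(k\ge2\), then \(\sin\omega>d/2\), and \eqref{eq:conj} applies to
\(\psi(t)-\psi(\omega)\operatorname{sgn}\sin t\) with \(K=O(1)\). The conjugate of
\(\operatorname{sgn}\sin t\) is \((2/\pi)\log|\tan(t/2)|\). Therefore
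\begin{equation}
\im\frac{U'}U=\frac\psi{\pi\sin\omega}+O(1/d)=N\big(\eta+O(1/k)\big).
\label{eq:Uphase}
\end{equation}

\emph{Truncation.}
Fix a smooth \(\chi\), supported in \([-1,1]\) and equal to one near zero. Multiply the \(j\)th
Fourier coefficient of \(U\) by \(\chi(j/N)\) to obtain \(U_N\). This operation is convolution on
\(\R\), at scale \(1/N\), with a Schwartz kernel of mass one whose higher moments vanish. Put
\(W=A/(d\lambda^2k^2)\). By \eqref{eq:Uder}, \(U^{(j)}=O(N^jW)\) for \(j=3,4\). Moreover,
\(W(t)\le C(1+N|t-\omega|)^4W(\omega)\). Second-order Taylor expansion of \(U\) and \(U'\) under the
convolution gives \(U_N-U=O(W)\) and \(U_N'-U'=O(NW)\). Define
\[
Z(\omega)=U_N(\omega)e^{-iN\omega}+U_N(-\omega)e^{iN\omega},
\]
and let \(Z_0\) be the same expression with \(U\) in place of \(U_N\). Then \(Z\) is even of degree
at most \(N\), \(Z-Z_0=O(W)\), and \(Z'-Z_0'=O(NW)\).

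\emph{The three estimates.}
Since \(\Hc\psi\) is even and \(\Hc\log R\) is odd,
\[
d^2|Z_0|^2=A^2\Big(1+\frac{\cos2\Phi}k\Big),\qquad\Phi=N\omega-\Hc\log R .
\]
We have \(\Phi(0)=0\), \(\Phi(\pi)=N\pi\), and \(|\Phi'|\le2N\) for large \(\lambda\). Thus
\(\cos2\Phi\ge0\) within distance \(1/(4N)\) of \(\pi\Z\). Elsewhere \(1-1/k\) is at least a constant
times \(\lambda^{-2}\). The error \(O(W)\) is smaller than the resulting bound on \(|Z_0|\) by a
factor \(O(1/\lambda)\), which proves \eqref{eq:Zmod}.

For \(0<\omega<\pi\) and \(k\ge2\), we have \(|U(-\omega)|\le|U(\omega)|/k\) and
\(|U(\omega)|\ge A/(\sqrt2d)\). Also \(U'/U=O(N)\) everywhere. Hence
\(Z'/Z=-iN+U'/U+O(N/k)\). Equation~\eqref{eq:Uphase} and evenness give \eqref{eq:Zphase}.

Finally, \(d^2Z^2\) is the sum of \((dU)^2e^{-2iN\omega}\), its reflection, and a term
\(O_\lambda(1/k)\). By \eqref{eq:Uder},
\(N^{-2}((dU)^2)''=O_\lambda((1+\log k)^2/k^2)=O_\lambda(1/k)\). Two integrations by parts prove
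\eqref{eq:Zmean}.
\end{proof}

\begin{lemma}[Injectivity and information of the spiral]\label{lem:spiral}
Put \(p=\sin\omega-i\delta(1+\cos\omega)\), \(q=\sin\omega+i\delta(1-\cos\omega)\), and
\begin{equation}
h=(pZ,\;q\bar Z)^{\mathsf T}.
\end{equation}
For a sufficiently large absolute \(\lambda\), this response defines a design satisfying
Theorem~\ref{thm:main}(i).
\end{lemma}

\begin{proof}
The polynomial \(e^{i(N+1)\omega}h\) has degree at most \(2N+2\le n\), so it equals \(Ba_L\) for some
\(B\). It never vanishes, by \eqref{eq:Zmod} and \(2d^2\le|p|^2+|q|^2\le4d^2\). Let \(\rho=q/p\) and
\(t=\tan(\omega/2)\). Then
\[
\frac{h_1}{h_0}=\rho\frac{\bar Z}Z,\qquad|\rho|^2=\frac{t^2(1+\delta^2t^2)}{t^2+\delta^2}.
\]
The modulus increases strictly from \(0\) to \(\infty\) as \(|\omega|\) runs from \(0\) to \(\pi\).
Only \(\omega\) and \(-\omega\) can therefore collide. But \(Z\) is even,
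\(\rho(-\omega)=\overline{\rho(\omega)}\), and \(\im(q\bar p)=2\delta\sin\omega\ne0\) for
\(0<\omega<\pi\). Thus the design is GI, and in particular \(B\) has rank two.

Off \(\pi\Z\), formula \eqref{eq:J} reads
\begin{equation}
J[h]=\frac{|pq|^2|Z|^2}{|p|^2+|q|^2}\,\Big|\frac{\rho'}\rho-2i\im\frac{Z'}Z\Big|^2.
\label{eq:Jspiral}
\end{equation}
Each of \(|p|^2\), \(|q|^2\), and \(p\bar q\) is \(d^2(1+O(1/k))\). Where \(k\ge2\), we also have
\(\rho'/\rho=O(1/d)=O(N/k)\). Since \(\eta^2=O(1/k)\), Lemma~\ref{lem:carrier} gives there
\[
J[h]\ge2N^2(1+\lambda^3/k)^2(1-C_1/k)
\]
with an absolute \(C_1\ge1\). If \(\lambda^3\ge C_1\), this is at least \(2N^2\) wherever
\(k\ge2C_1\).

Where \(k\le2C_1\), keep only the real part inside the last modulus of \eqref{eq:Jspiral}. Since
\(\min(|t|,1/|t|)\le|\sin\omega|\),
\[
\Big|\re\frac{\rho'}\rho\Big|
=\frac1{|\sin\omega|}\Big(\frac{\delta^2}{t^2+\delta^2}+\frac{\delta^2}{t^{-2}+\delta^2}\Big)
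\ge\frac1{k^2|\sin\omega|}.
\]
Using \(|pq|\ge d|\sin\omega|\), \(A\ge\lambda^3/k\), and \eqref{eq:Zmod}, we find
\(J[h]\ge|Z|^2/(4k^4)\ge c^2\lambda^2N^2/(4k^8)\). Now fix \(\lambda\) so large that this too is at
least \(2N^2\). By continuity, \(J[h]\ge2N^2\) on all of \(\T\), and the design is regular-GI.

It remains to whiten. On \([\delta,\pi/2]\) we have \(\log k=\log(\omega/\delta)+O(1)\) and
\(1/d=1/\omega+O(1+\delta^2/\omega^3)\), while \(k\le\sqrt2\) on \([0,\delta]\). Hence
\[
\av{1/k}=O\Big(\frac{\log N}N\Big),\qquad
\av\eta=\frac2{\pi^2N}\int_0^{\pi/2}\frac{\log k}{d}\,d\omega=\frac{\log^2N+O(\log N)}{\pi^2N}.
\]
By \eqref{eq:Zmod}, \(|h_i|^2=1+2\eta+O(1/k)\) for \(i=0,1\). By \eqref{eq:Zmean},
\(\av{h_0\bar h_1}=\av{p\bar qZ^2}=O(\av{1/k})\). Thus
\(\|G\|_{\rm op}=1+2\av\eta+O(\av{1/k})\), and \eqref{eq:whiten} yields
\[
\frac{F(P)}{\Gamma_{L,2}}\ge\frac{(2N/n)^2}{\|G\|_{\rm op}}
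=1-\frac{4\log^2n+O(\log n)}{\pi^2n}.\qedhere
\]
\end{proof}

\section{Geometry of Nearly Optimal Identifying Designs}\label{sec:geometry}
Let \(P\) be a GI design of rank two. Put \(\Delta=1-F(P)/\Gamma_{L,2}\) and \(T=\log n\). We may
assume \(\Delta\le T^2/n\), since otherwise (ii) holds. The symbol \(\Ot(a)\) denotes a quantity of
modulus at most \(T^Ca\) for an absolute \(C\). A quantity is \emph{negligible} if it is
\(O(n^{-10})\).

Take \(BB^*=I_2\), with columns \(c_0,\ldots,c_n\). In the variable \(x=n\omega/2\), the centered
response is
\[
h(x)=\sum_{j=0}^nc_je^{i(\xi_j-1)x},\qquad\xi_j=2j/n,\qquad\sum_j\|c_j\|^2=2.
\]
The curve \([h]\) is smooth and simple, with period \(X=\pi n\), and \(J[h]\ge2-2\Delta\).
Averaging \eqref{eq:J} gives
\begin{equation}
\sum_j\xi_j(2-\xi_j)\|c_j\|^2+\Big\langle\frac{|h^*h'|^2}{\|h\|^2}\Big\rangle\le2\Delta.
\label{eq:budget}
\end{equation}
As \(0\le\xi_j(2-\xi_j)\le1\), it follows that \(\av{\|h''+h\|^2}\le2\Delta\). Also
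\(\|h'\|^2\ge2-2\Delta\) and \(\av{\|h'\|^2}\le2\), so \(\av{|\|h'\|^2-2|}\le4\Delta\). Put
\(w=T^2\), call \([x-4w,x+4w]\) the \emph{window} of \(x\), and define the local defect
\[
\eps(x)=\frac1n+\int_{x-4w}^{x+4w}
\Big(\|h''+h\|^2+\frac{|h^*h'|^2}{\|h\|^2}+\big|\|h'\|^2-2\big|\Big).
\]
For every \(1\)-separated subset \(\mathcal S\) of a period,
\begin{equation}
\int_0^X\eps=\Ot(1),\qquad\sum_{x\in\mathcal S}\eps(x)=\Ot(1).
\label{eq:defect}
\end{equation}
Call \(x\) \emph{good} if \(\eps(x)\le T^{-C_0}\). The error bounds in the next lemma do not depend
on \(C_0\). We fix the absolute constant \(C_0\) so large that all of them are at most \(T^{-5}\).

\begin{lemma}[Common equator]\label{lem:local}
After a unitary change of outputs, \(h_1/h_0=e^{Y+2i\theta}\) with smooth real \(Y,\theta\), and
\(\theta'\ne0\) wherever \(\theta\in\frac\pi2\Z\). Moreover, every good \(x_0\) has one of two
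types. For type \(+\), there are unimodular constants \(\alpha,\beta\) such that
\begin{equation}
h_0=\alpha e^{-ix}(1+p_0),\qquad h_1=\beta e^{ix}(1+p_1),
\label{eq:local}
\end{equation}
where \(p_0,p_1,p_0',p_1'=\Ot(\sqrt{\eps(x_0)})\) on the window of \(x_0\). For type \(-\), the same
holds with \(h_0\) and \(h_1\) exchanged.
\end{lemma}

\begin{proof}
Write \(\eps=\eps(x_0)\). Variation of constants gives
\(h=A_-e^{-ix}+A_+e^{ix}+\Ot(\sqrt\eps)\) in \(C^1\) on the window. Averaging \(\|h'\|^2\) over an
interval of length \(\pi\) shows that \(A_\pm\) are bounded. Averaging \(\|h'\|^2\),
\(e^{2ix}\|h'\|^2\), and \(h^*h'\) then shows that
\[
\|A_-\|^2+\|A_+\|^2-2,\qquad A_+^*A_-,\qquad\|A_+\|^2-\|A_-\|^2
\]
are all \(\Ot(\sqrt\eps)\). We may therefore take \(A_\pm\) orthonormal. The model
\([A_-e^{-ix}+A_+e^{ix}]\) traverses the great circle with poles \([A_\pm]\) once in time \(\pi\).

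A minimizer \(x_*\) of \(\eps(\cdot)\) is good by \eqref{eq:defect}. Choose output coordinates in
which its frame \((A_-,A_+)\) is within \(1/n\) of the standard basis. A generic such choice keeps
the curve off both poles and, by Sard's theorem, gives the condition on \(\theta'\). On the window
of \(x_*\), the curve is a graph of latitude over lifted longitude, close to the equator.

Let \(\eta=\Ot(\sqrt\eps)\) bound the spherical errors of both approximations, at \(x_0\) and at
\(x_*\). Suppose that the great circle at \(x_0\) has inclination greater than \(3\eta\). Within time
\(2\pi\) of \(x_0\), it has an arc rising from latitude \(-3\eta\) to \(3\eta\) over a longitude range
at most \(\pi\). The corresponding arc of \([h]\) starts below the graph and ends above it. It thus
meets the graph, at a point reached within time \(2\pi\) of \(x_*\). By GI, the two times agree
modulo \(X\). Both great circles then approximate one arc of duration \(\pi\), so the inclination is
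at most \(2\eta\), a contradiction. Hence \([A_-]\) is within \(3\eta\) of a pole, and the two poles
give the two types.
\end{proof}

On the window of a good point \(x_0\) of type \(\pm\), it follows that
\begin{equation}
Y,\quad Y',\quad\theta'\mp1\quad\text{are}\quad\Ot\big(\sqrt{\eps(x_0)}\big).
\label{eq:Ytheta}
\end{equation}

Let \(\kappa\) be the Gaussian density with Fourier transform \(e^{-T^2\xi^2}\). The tails of
\(\kappa\) and \(\kappa'\) beyond \(w\), and the transform for \(|\xi|\ge1\), are smaller than every
power of \(1/n\). Since \(\sum_j\|c_j\|=O(\sqrt n)\), their contributions below are negligible.
Define the envelopes
\[
u=\kappa*(ie^{ix}h')=\sum_j(1-\xi_j)e^{-T^2\xi_j^2}c_je^{i\xi_jx},\qquad
v=\kappa*(-ie^{-ix}h').
\]
At a good point \(x\) of type \(+\), equation \eqref{eq:local} shows that
\begin{equation}
u_0-\alpha,\quad u_0',\quad v_1-\beta,\quad v_1'\quad\text{are}\quad\Ot\big(\sqrt{\eps(x)}\big).
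\label{eq:envlocal}
\end{equation}
For type \(-\) the coordinates are exchanged. In both cases \(\|u(x)\|^2\ge1-1/T\).

For \(f=\sum_jf_{(j)}e^{2ijx/n}\), put \(\Dc(f)=\sum_j|j|\,\|f_{(j)}\|^2\). If \(\xi_j\le1\), then
\(j(1-\xi_j)^2\le\frac n4\xi_j(2-\xi_j)\), and the other terms of \(\Dc(u)\) are negligible. The
symmetric estimate for \(v\) and \eqref{eq:budget} give
\begin{equation}
\Dc(u)+\Dc(v)\le n\Delta/2+o(1).
\label{eq:dirichlet}
\end{equation}

A \emph{crossing} is a solution of \(\theta(x)\in\pi\Z\), that is, a time at which the curve meets
the meridian \(h_1/h_0>0\).

\begin{lemma}[Meridian matching]\label{lem:match}
There is a nonempty \(X\)-periodic set \(E\), formed by \(\Ot(1)\) closed intervals of length two per
period, outside which every point is good. Call the components of \(\R\setminus E\) \emph{runs}.
After at most two crossings per period, lying in \(E\), are discarded, the others form an increasing
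sequence with \(x_{j+M}=x_j+X\) and
\begin{equation}
x_j-x_i=\pi(j-i)+\Ot(1)\qquad(|j-i|\le M).
\label{eq:clock}
\end{equation}
There is a noncrossing perfect matching \(j\mapsto j^*\) of \(\Z/M\Z\) in which partners are
neighbors along the meridian and have opposite signs of \(\theta'\). Only \(\Ot(1)\) of its pairs
have the form \(\{j,j+1\}\).
\end{lemma}

\begin{proof}
Apply \eqref{eq:defect} to a maximal \(1\)-separated set of points that are not good. This gives
\(E\); if it is empty, add any one interval per period. By \eqref{eq:Ytheta}, the type is constant on
each run.

Let \(I\) be a subinterval of a run of type \(+\). On \(I\), continuous arguments satisfy
\(2\theta=2x+\arg v_1-\arg u_0+O(1)\). For \(f=u_0\) or \(f=\bar v_1\), equation
\eqref{eq:envlocal} gives \((\arg f)'=\im(\bar ff')+\Ot(\eps)\). Integrate the Fourier series and use
\(j\le\sqrt{ij}+|i-j|\) to obtain
\[
\Big|\int_I\bar ff'\Big|\le C\sum_{i,j=0}^n\frac{j\,|f_{(i)}||f_{(j)}|}{1+|i-j|}
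\le CT\Dc(f)+C\Big(\sum_j|f_{(j)}|\Big)^2\le CT\big(1+\Dc(f)\big).
\]
This is \(\Ot(1)\) by \eqref{eq:dirichlet}. So \(\theta\) increases by \(|I|+\Ot(1)\) on \(I\). On a
run of type \(-\) it decreases by that amount.

Consequently, any interval \(I\) with \(|I|\le X\) contains at least \(|I|/\pi-\Ot(1)\) solutions of
each of \(\theta\in\pi\Z\) and \(\theta\in\frac\pi2+\pi\Z\). These solutions are the zeros of
\(\im(h_1\bar h_0)\), a nonzero trigonometric polynomial of degree at most \(n\) in \(\omega\). There
are thus at most \(2n=2X/\pi\) of them per period, as in \cite{WT}. Applying the lower bounds both to
\(I\) and to its complement in a period shows that \(I\) contains \(|I|/\pi+\Ot(1)\) crossings.

All crossings are transversal. They cut the meridian into arcs lying alternately in the two Jordan
domains of the curve. Fix one domain. At most two of its arcs end at a pole; discard their
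crossings and add intervals around them to \(E\). The count above gives \eqref{eq:clock}. The other
arcs in that domain are disjoint crosscuts, and their endpoints define the matching. The domain
always lies on the same side of the oriented curve, so the two ends of a crosscut are crossed in
opposite directions. In particular, if \(j^*=j+1\), then \([x_j,x_{j+1}]\) meets \(E\). This happens
for \(\Ot(1)\) indices per period.
\end{proof}

Use the Fej\'er--Riesz theorem to write \(\|u\|=|Q|\) on \(\R\), where \(Q\) is a polynomial in
\(e^{2ix/n}\) without zeros in the open upper half-plane. Put \(U=u/Q\). This rational function of
\(e^{2ix/n}\) is bounded on \(\R\), so it is holomorphic near the closed upper half-plane. It
satisfies \(\|U\|=1\) on \(\R\) and \(\|U\|\le1\) above \(\R\).

The next lemma needs errors of order \(\eps\), which are summable, rather than \(\sqrt\eps\).

\begin{lemma}[Orthogonality of matched envelopes]\label{lem:axis}
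There are points \(l_j\in\mathbb{CP}^1\), \(j\in\Z/M\Z\), such that
\begin{equation}
\sum_j\int_{x_j}^{x_{j+1}}\dch([U(x)],l_j)\,dx+\sum_j\dch(l_j,l_{j+1})
+\sum_j\dch(l_j^\perp,l_{j^*})=\Ot(1).
\label{eq:axis}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Ordering of the turns.}
Near a good crossing \(x_j\), write \(Y=y_j(\theta-\theta(x_j))\). By \eqref{eq:Ytheta}, \(y_j\) is
defined on \([-3w,3w]\), where \(y_j\) and \(y_j'\) are \(\Ot(\sqrt{\eps(x_j)})\). Put
\[
\mu_j=\int_0^\pi y_j(t)\,dt,\qquad\tau_j=\frac1\pi\int_0^\pi y_j(t)e^{2it}\,dt.
\]
Suppose \(y_i(t)=y_j(t)\) for some \(t\in[0,\pi]\). By GI, the corresponding times agree modulo
\(X\), and local monotonicity of \(\theta\) gives \(i\equiv j\pmod M\). Distinct graphs over
\([0,\pi]\) are therefore disjoint. It follows that the numbers \(\mu_j\in[-1,1]\) are ordered as the
crossings are along the meridian, and that
\[
|\tau_i-\tau_j|\le\|y_i-y_j\|_{L^1(0,\pi)}=|\mu_i-\mu_j|.
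\]
Partners are neighbors in this order, so the sum of \(|\tau_j-\tau_{j^*}|\) over matched pairs of
good crossings is at most two. Within a run of type \(\pm\), we have \(y_{j\pm1}(t)=y_j(t+\pi)\).
Comparing values at \(0\) and \(\pi\) shows that \(\mu_j\) is monotone along the run. Put
\(g_j=|\mu_{j+1}-\mu_j|\) if \(x_j\) and \(x_{j+1}\) share a run, and \(g_j=0\) otherwise. Then
\(\sum_jg_j=\Ot(1)\).

\emph{The envelope measures the tilt.}
Call \(j\) \emph{interior} if the window of \(x_j\) lies in a run. All but \(\Ot(1)\) indices are
interior. Let \(j\) be interior of type \(+\), let \(x\in[x_j,x_{j+1}]\), and write
\(\eps=\eps(x_j)\). Use \eqref{eq:local} at \(x_j\) to define \(p_0,p_1\) on all of \(\R\), and set
\[
f_0=p_0+ip_0',\qquad f_1=p_1-ip_1',\qquad Y_0=\re(p_1-p_0),\qquad
\Lc\varphi=\int\kappa(y-x)e^{2iy}\varphi(y)\,dy .
\]
The functions \(1,p_0,\bar p_1\) and their derivatives have only nonnegative frequencies, so \(\Lc\)
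is negligible on them. Since \(h_0'=-i\alpha e^{-iy}(1+f_0)\) and \(h_1'=i\beta e^{iy}(1+f_1)\),
\[
\|h'\|^2-2=2\re(f_0+f_1)+|f_0|^2+|f_1|^2 .
\]
The left side has \(L^1\) norm at most \(\eps\) on the window. Applying \(\Lc\) gives
\(\Lc(\bar f_0+f_1)=\Ot(\eps)\). Furthermore, \(2(Y_0-iY_0')\) differs from \(f_1-\bar f_0\) only by
terms with nonnegative frequencies. Hence \(\Lc(Y_0-iY_0')=\Lc f_1+\Ot(\eps)\). With
\(\kappa_1=\kappa-i\kappa'\), integration by parts yields
\[
u_1(x)=-\beta\Lc(1+f_1)=\beta\int\kappa_1(y-x)e^{2iy}Y_0(y)\,dy+\Ot(\eps).
\]
For \(|t|\le2w\), equations \eqref{eq:local} and \eqref{eq:Ytheta} give
\[
Y_0(x_j+t)=Y(x_j+t)+\Ot(\eps)=y_j\big(t+\Ot(\sqrt\eps)\big)+\Ot(\eps)=y_j(t)+\Ot(\eps).
\]
Also \(u_0(x)=\alpha+\Ot(\sqrt\eps)\), and \((\beta/\alpha)e^{2ix_j}=1+\Ot(\sqrt\eps)\) because \(x_j\)
is a crossing. Therefore
\[
\frac{u_1(x)}{u_0(x)}=\int_{-2w}^{2w}\kappa_1(t+x_j-x)e^{2it}y_j(t)\,dt+\Ot(\eps).
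\]
Replace \(y_j\) by the \(\pi\)-periodic extension of its restriction to \([0,\pi)\). The error is
\(\Ot(\sum_{|i-j|\le w}g_i)\). The Fourier transform of \(\kappa_1\) equals one at zero and has a
negligible absolute sum over the other even integers. The new integral thus equals \(\tau_j\) up to
a negligible error, and
\begin{equation}
\frac{u_1(x)}{u_0(x)}=\tau_j+\Ot\Big(\eps(x_j)+\sum_{|i-j|\le w}g_i\Big).
\label{eq:tilt}
\end{equation}
For type \(-\), exchanging the outputs replaces \(y_j(t)\) by \(-y_j(-t)\). The same argument, with
the periodic extension taken from \((-\pi,0]\), gives \(u_0(x)/u_1(x)=-\bar\tau_j\) with the same
error.

For interior \(j\), put \(l_j=[1:\tau_j]\) for type \(+\), and
\(l_j=[-\bar\tau_j:1]=[1:\tau_j]^\perp\) for type \(-\). Choose the other \(l_j\) arbitrarily; by
\eqref{eq:clock}, terms involving them contribute \(\Ot(1)\). The first sum in \eqref{eq:axis} is
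bounded by \eqref{eq:tilt} and \eqref{eq:defect}. The other two are bounded by the ordering step,
since consecutive interior indices have equal types and interior partners have opposite types.
\end{proof}

\section{Fold Energy and the Converse}\label{sec:energy}
Fix \(\Lambda=T^C\) exceeding the measure of \(E\) in a period and all the \(\Ot(1)\) bounds of
Lemmas~\ref{lem:match} and~\ref{lem:axis}. The function \(\phi=-\log\|U\|^2\) is nonnegative and
superharmonic in the upper half-plane, and it vanishes on \(\R\). Thus
\[
\nu(x):=\im(U^*U')(x)=\tfrac12\partial_y\phi(x+iy)\big|_{y=0}\ge0 .
\]
Since \(\im(u^*u')=\im(\bar QQ')+\|u\|^2\nu\), and \(u,Q\) have only nonnegative frequencies,
\begin{equation}
2\pi\Dc(u)=2\pi\Dc(Q)+\int_0^X\|u\|^2\nu\ \ge\ \int_0^X\|u\|^2\nu .
\label{eq:carleson}
\end{equation}
This is a vector form of Carleson's splitting \cite{Carleson}.

\begin{lemma}[Cost of one reflection]\label{lem:fold}
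Let \(s\in\R\), \(\Lambda\le a<b\le X/2\), \(H\ge0\), and \(\Omega=\{x:a\le|x-s|\le b\}\). If
\(\int_\Omega|U(2s-x)^*U(x)|\,dx\le ae^{-H}\), then
\[
\int_\Omega\|u\|^2\nu\ge\Big(1-\frac1T\Big)\frac{2H}\pi\Big(\log\frac ba-4\Big).
\]
\end{lemma}

\begin{proof}
Translate so that \(s=0\). The function \(\Psi(z)=U(-\bar z)^*U(z)\) is holomorphic and bounded by
one, and \(\Psi(it)=\|U(it)\|^2\). By Markov's inequality, \(|\Psi|\le e^{-H}\) on \([-b,b]\) outside
a set of measure at most \(3a\). That set and \(\{|x|>b\}\) together have harmonic measure at most
\(a/t+t/b\) at \(it\). The two-constants theorem gives \(\phi(it)\ge H(1-a/t-t/b)\). By the extended
minimum principle in the first quadrant,
\[
\phi(z)\ge H\Big(\frac2\pi\arg z-\frac{a\im z}{|z|^2}-\frac{\im z}b\Big).
\]
Indeed, the right side is harmonic, is at most \(H\), and is at most \(\phi\) on both boundary rays.
Take normal derivatives on the real axis, and argue symmetrically in the second quadrant. This gives
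\[
2\nu(x)\ge H\Big(\frac2{\pi|x|}-\frac a{x^2}-\frac1b\Big)\qquad(x\ne0).
\]
Since \(|E\cap\Omega|\le a\), we obtain
\(2\int_{\Omega\setminus E}\nu\ge H(\frac4\pi\log\frac ba-\frac2\pi-4)\). Finally,
\(\|u\|^2\ge1-1/T\) off \(E\).
\end{proof}

A \emph{block} is a nonempty integer interval \(I=\{j_1,\ldots,j_2\}\), with at most \(M\) elements,
that is closed under the matching modulo \(M\). Its \emph{leaves} are the matched pairs
\(\{j,j+1\}\subset I\). Their number satisfies \(1\le\lf(I)\le\Lambda\), because an innermost pair
is a leaf. We use the following fact:
\begin{equation}
\text{if }2\le r\le|I|,\text{ then }I\text{ contains a block whose size lies in }[r,2r].
\label{eq:subblock}
\end{equation}
To prove it, take a smallest sub-block of size at least \(r\). If its ends are partners, removing
them leaves fewer than \(r\) indices. Otherwise it splits into two blocks, each of size less than
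\(r\).

Put \(q=T^{1/4}\) and \(\gamma=(1-9/q)/\pi\), and define
\[
\Mc(I)=\int_{x_{j_1}}^{x_{j_2}}\|u\|^2\nu,\qquad
\Theta(I)=\log|I|-q^2\log_2\big(2\lf(I)\big).
\]

\begin{lemma}[Cost of an arbitrary block]\label{lem:block}
Every block satisfies \(\Mc(I)\ge\gamma\max\{\Theta(I),0\}^2\).
\end{lemma}

\begin{proof}
We use induction on \(R=|I|\). We may assume \(\Theta:=\Theta(I)>0\), so that \(R>e^{q^2}\). By
\eqref{eq:subblock}, choose a block \(I'\subset I\) with \(Re^{-q}\le|I'|\le2Re^{-q}\). Then
\(\Theta(I')\ge\Theta-q\), and the induction hypothesis gives
\begin{equation}
\Mc(I')\ge\gamma(\Theta^2-2q\Theta).
\label{eq:inner}
\end{equation}
Put \(H=(1-1/q)\Theta\) and \(\ell=Re^{-H-q^2/2}\). Since \(\log\Lambda=O(\log T)\),
\begin{equation}
\log\ell=q^2\log_2\lf(I)+\frac\Theta q+\frac{q^2}2>0,\qquad\Lambda^4\ell\le Re^{-q-H}.
\label{eq:ell}
\end{equation}

\emph{Case 1: \(I\setminus I'\) contains a block \(I''\) of size at least \(\ell\).}
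If \(\lf(I')\le\lf(I)/2\), then \(\Theta(I')\ge\Theta-q+q^2\ge\Theta\), and induction applied to
\(I'\) suffices. Otherwise \(\lf(I'')\le\lf(I)/2\), and \eqref{eq:ell} gives
\(\Theta(I'')\ge\Theta/q+q^2/2\). Hence \(\Mc(I'')\ge2\gamma q\Theta\). Adding \eqref{eq:inner}
proves the claim.

\emph{Case 2: there is no such block.}
Call \(j\in I\setminus I'\) \emph{enclosing} if its partner \(j^*\in I\) lies on the other side of
\(I'\). Since the matching is noncrossing, the maximal intervals formed by the other indices of
\(I\setminus I'\) are blocks. Each contains a leaf and has size less than \(\ell\), so together they
contain at most \(\Lambda\ell\) indices. The enclosing indices are paired in reverse order.
Therefore
\begin{equation}
|j+j^*-j_1-j_2|\le\Lambda\ell\quad(j\text{ enclosing}),\qquad
|\min I'+\max I'-j_1-j_2|\le\Lambda\ell .
\label{eq:mirror}
\end{equation}
Take \(s=(x_{j_1}+x_{j_2})/2\), \(a=10Re^{-q}\), and \(b=R\). Then \(\Lambda\le a<b\le X/2\). By
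\eqref{eq:clock}, \eqref{eq:ell}, and \eqref{eq:mirror}, the set \(\Omega\) of
Lemma~\ref{lem:fold} lies in \((x_{j_1},x_{j_2})\) and misses \([x_j,x_{j+1}]\) for every
\(j\in I'\).

For \(x\in\Omega\), define \(i,j\in I\setminus I'\) by \(x\in[x_j,x_{j+1})\) and
\(2s-x\in[x_i,x_{i+1})\). Each such interval has length at most \(2\Lambda\). The points for which
\(j\) is not enclosing therefore have total measure at most \(2\Lambda^2\ell\). At the other points,
\eqref{eq:clock} and \eqref{eq:mirror} give \(|i-j^*|\le C\Lambda\ell\), and
\[
|U(2s-x)^*U(x)|\le\dch([U(x)],l_j)+\dch(l_j^\perp,l_{j^*})+\dch(l_{j^*},l_i)
+\dch(l_i,[U(2s-x)]).
\]
By \eqref{eq:axis}, the first and last terms each integrate to at most \(\Lambda\), and the second
to at most \(2\Lambda^2\). The third is at most
\(\sum_{|r-j^*|\le C\Lambda\ell}\dch(l_r,l_{r+1})\). Since \(j\mapsto j^*\) is a bijection, it
integrates to \(O(\Lambda^3\ell)\). Thus
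\[
\int_\Omega|U(2s-x)^*U(x)|\,dx\le\Lambda^4\ell\le ae^{-H}.
\]
Lemma~\ref{lem:fold} now gives
\[
\Mc(I)-\Mc(I')\ge\frac2\pi\Big(1-\frac1T\Big)\Big(1-\frac1q\Big)(q-7)\,\Theta\ge2\gamma q\Theta .
\]
Adding \eqref{eq:inner} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{eq:clock}, \(M=n+\Ot(1)\). A full period of indices is a block, so \eqref{eq:subblock}
gives a block of size between \(M/3\) and \(2M/3\). Its cyclic complement is another such block. Both
have \(\Theta\ge T-O(\sqrt T\log T)\), and their time intervals are disjoint modulo \(X\).
Lemma~\ref{lem:block} and \eqref{eq:carleson} yield
\[
\Dc(u)\ge\frac{T^2}{\pi^2}-O(T^{7/4}).
\]
Reversing the columns of \(B\) gives a GI design with the same \(\Delta\), with response \(h(-x)\)
and first envelope \(v(-x)\). Since \(\Dc\) is invariant under reflection and under unitary changes
of outputs, the same bound holds for \(\Dc(v)\). By \eqref{eq:dirichlet},
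\[
\Delta\ge\frac{4\log^2n-O(\log^{7/4}n)}{\pi^2n},
\]
which is (ii). Combining (i) and (ii) with \(\Gamma_{L,2}=6/L+O(L^{-2})\) proves \eqref{eq:main}.
\end{proof}

\end{document}
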